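# Fine-tuning with Exponential Losses Can Retain Any Balanced Representation Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classifier is fine-tuned with the exponential or logistic loss, its weights diverge and the pretrained initialization becomes a vanishing part of them. In linear networks the limit does not depend on the initialization at all. Shachaf, Brutzkus and Globerson asked how pretraining can help in this regime. We show that deep ReLU networks can keep an exponential amount of pretrained information forever. For any partition of $\{\pm1\}^d$ into $2K$ equal classes, with $K$ fixed, we construct a fully connected network of width $O(d)$ that computes linear teachers over this representation. Gradient flow on all of its layers, run for infinite time on $O(d)$ random examples of a new teacher, reaches zero population error. Without pretraining, $\Omega(2^d)$ examples are needed in general. With fewer than order $d/\log d$ examples, no fully connected network succeeds in general, whatever its initialization. The proof shows that every balanced Boolean function is computed by a strict local maximizer of the margin on $O(d)$ random examples.

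## 1 Introduction

A fine-tuned model learns about its source task only through its initial weights. In regression it is clear how this information lasts: the weights travel a finite distance, and part of the initialization is still present at the end. Shachaf, Brutzkus and Globerson [1] made this precise for linear teachers and derived sample complexity bounds. Classifiers, however, are trained with exponentially tailed losses, under which the weights grow without bound. The paper [1] ends by asking how fine-tuning can be useful in that case.

Existing theory suggests that any benefit should be temporary. Linear classifiers and deep linear networks converge to the max-margin separator of the target sample, regardless of pretraining [2, 3]. A ReLU network converges in direction to a KKT point of a max-margin problem [3, 4]. That problem does not mention the source task, and at its KKT points the weights are a combination of gradients at the $n$ target examples. One might therefore expect the limit to know little more than these examples reveal.

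We show that it can know exponentially more. We consider linear teachers over an arbitrary balanced representation of $d$ input bits, and construct a pretrained ReLU network for each such representation. When all layers are fine-tuned on $O(d)$ examples of a new teacher, every layer diverges, yet the limit classifies all $2^d$ inputs correctly. The number of examples does not depend on the complexity of the representation, whose description may need order $2^d$ bits. We also prove that this number is optimal up to a logarithmic factor.

The underlying result concerns implicit bias. Every balanced Boolean function is computed by a network that strictly locally maximizes the margin on $O(d)$ random examples, and this network attracts gradient flow. Hence local margin maximization in deep networks says essentially nothing, by itself, about unseen inputs. The predictions on them can be set by the initialization.

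As in [1], we take successful pretraining as given. Our pretrained weights are explicit, and we do not claim that training from a random initialization typically finds them. The theorems determine what infinite-time fine-tuning is able to retain, and how many examples this requires.

## 2 Related work

Most theory of fine-tuning treats the squared loss. This includes work on linear networks and the kernel regime [1, 5] and on diagonal networks [6, 7, 8]. The closest result is due to Boursier and Flammarion [9]. They show that a two-layer ReLU network with $m=O(\sqrt d)$ orthogonal pretrained features learns one more from $O(d)$ examples. They use the squared loss and a two-timescale limit in which the old features do not move. We also use a difference of scales to control the first phase of training. In our setting this protection expires, since all layers diverge and their norms equalize. For linear classification, Evron et al. [10] retain earlier tasks by explicitly regularizing towards the previous weights.

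We rely on the convergence theory of Lyu and Li [4] and Ji and Telgarsky [3], and our Lemma 4.3 adapts the margin monotonicity argument of [4]. For infinitely wide two-layer networks, Chizat and Bach [11] give conditions under which the limit is a global margin maximizer. Vardi, Shamir and Srebro [12] show that limits of finite networks need not be global or even local maximizers. So dependence on the initialization was known. Our contribution is to show how far it extends, even among strict local maximizers, and to turn it into a transfer guarantee. This contrasts with two-layer settings in which the KKT conditions alone imply generalization [13, 14].

## 3 Preliminaries and settings

**Notations.** Matrix norms are Frobenius norms, $\sigma$ is the ReLU, and $\operatorname{avg}$ denotes a uniform average. Both $K$ and $d$ are powers of two. We regard $K$ as fixed and $d$ as sufficiently large, and $C$ denotes constants that depend only on $K$.

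A fully connected network with weights $\Theta=(W_1,\dots,W_L)$ computes
$$h^0=(x,1),\qquad h^l=\sigma(W_lh^{l-1}),\qquad f(x;\Theta)=W_Lh^{L-1}.$$
We write $\bar\Theta=(W_l/\|W_l\|)_{l\le L}$ for the normalized weights. The training inputs $x_1,\dots,x_n$ are independent and uniform on $\{\pm1\}^d$.

**Assumption 3.1 (Balanced representation).** The tasks share a map $\psi:\{\pm1\}^d\to\{\pm e_1,\dots,\pm e_K\}$ that takes each value equally often. The target labels are $y(x)=\langle\theta_T,\psi(x)\rangle$ for a teacher $\theta_T\in\{\pm1\}^K$.

For $K=1$, the target is an arbitrary balanced Boolean function. Let $\operatorname{size}(\psi)$ be the least number of three-bit reversible gates in a circuit on $d$ bits whose first $\log_2(2K)$ outputs encode $\psi$. Every even permutation of the cube has a circuit with $O(d2^d)$ such gates [15]. A permutation encoding $\psi$ can be made even by swapping two points of one class, so $\operatorname{size}(\psi)=O(d2^d)$.

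Let $q_i(\Theta)=y(x_i)f(x_i;\Theta)$ and $\mathcal L(\Theta)=\sum_i\ell(q_i(\Theta))$, where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. Gradient flow (GF) means any solution of $\dot\Theta\in-\partial\mathcal L(\Theta)$, where $\partial$ is the Clarke subdifferential. All weights are trained at the same rate. The population error is $\Pr_x[y(x)f(x;\Theta)\le0]$.

**Theorem 3.2** ([3, 4]). *If GF reaches $\mathcal L<\ell(0)$, then $\mathcal L\to0$, $\|\Theta\|\to\infty$, and $\Theta/\|\Theta\|$ converges to the direction of a KKT point of*
$$\min\tfrac12\|\Theta\|^2\quad\text{subject to}\quad q_i(\Theta)\ge1\ \text{ for all } i. \tag{1}$$
*A KKT point is a feasible $\Theta\in\sum_i\lambda_i\partial q_i(\Theta)$, with $\lambda_i\ge0$ and $\lambda_i=0$ unless $q_i(\Theta)=1$.*

The normalized margin is $\gamma(\Theta)=\min_iq_i(\bar\Theta)$. We call $\Theta$ a *strict local margin maximizer* if $\gamma(\Theta)>0$ and $\bar\Theta$ is a strict local maximum of $\gamma$ among normalized weights. By the AM–GM inequality, a multiple of $\bar\Theta$ is then a strict local solution of (1).

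## 4 Analyzing margin maximization in deep ReLU networks

### 4.1 The network

Our networks are built from *cells*. A cell reads $m$ bits $S(x)\in\{\pm1\}^m$, which we call its state. It has one neuron for each $s\in\{\pm1\}^m$, with pre-activation
$$z_s=\tfrac12\big(\langle s,S\rangle-(m-2)\big)=1-\operatorname{dist}(s,S), \tag{2}$$
where $\operatorname{dist}$ is the Hamming distance. One neuron is *active*, its $m$ neighbors lie exactly on the *kink* of the ReLU, and all others are strictly negative. The cell thus outputs a one-hot encoding of its state, so the next layer can read any function of that state linearly.

**Lemma 4.1.** *For every $\psi$ there are weights $\Theta[u]$, $u\in[-1,1]^K$, of width at most $Cd$ and depth at most $C(\operatorname{size}(\psi)+d^2)$, such that $f(x;\Theta[u])=\langle u,\psi(x)\rangle$. Only one layer, the teacher layer, depends on $u$, and it does so affinely.*

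Appendix A gives the construction, and $\Theta[u]$ always refers to it. By padding the circuit, we may also use one architecture for all $\psi$.

### 4.2 Results

**Theorem 4.2.** *Let $n\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$, for every $\theta\in\{\pm1\}^K$, the network $\Theta[\theta]$ is a strict local margin maximizer for the sample labeled by $\theta$.*

The network may have exponentially many parameters, while the sample imposes only $O(d)$ constraints on its output. The missing constraints come from the kinks. We wire the cells so that moving any pre-activation off its kink, in either direction, costs margin at first order. The competing gain is a sum of sampling errors, one per layer, each over a function space of dimension $O(d)$. We show that the kink costs in nearby layers dominate each error, so nothing accumulates with depth. The perturbations that preserve all kinks need a separate second-order argument. The full proof is in Appendix B.

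Strict local maximizers attract the dynamics, as we prove in Appendix C.

**Lemma 4.3.** *Let $\Theta^*$ be a strict local margin maximizer. If $\bar\Theta(0)$ is close enough to $\bar\Theta^*$ and $\prod_l\|W_l(0)\|$ is large enough, then under GF with either loss, $\|W_l(t)\|\to\infty$ for every $l$ and $\bar\Theta(t)\to\bar\Theta^*$.*

It follows that a single small sample admits almost every conceivable limit.

**Corollary 4.4.** *Fix the common architecture for $K=1$. Label $n\ge C(d+\log(1/\delta))$ random inputs by a uniformly random balanced function. With probability at least $1-\sqrt\delta$, all but a $\sqrt\delta$ fraction of the balanced functions consistent with the sample are computed by strict local margin maximizers for that sample.*

*Proof.* Given the labeled sample, the labeling function is uniform among the consistent balanced functions. Apply Markov's inequality to the conditional failure probability in Theorem 4.2. ∎

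## 5 Analyzing fine-tuning with linear teachers

We now start from a network that computes a source teacher $\theta_S$ and fine-tune it on an unrelated target. Let $\mathcal I_R(u)$ be the set of weights obtained by taking any $\Theta$ within distance $1/R$ of $\Theta[u]$ and multiplying every layer except the teacher layer by $R$. The multiplication does not change the classifier. This set has nonempty interior, and it depends on neither the target teacher nor the sample.

**Theorem 5.1.** *Let $n\ge C(d+\log(1/\delta))$. Take the exponential loss and any $\theta_S\in(-1,1)^K$, or the logistic loss and $\theta_S=0$. There is $R_0=R_0(\psi,\theta_S,n)$ such that the following holds with probability at least $1-\delta$. For every target $\theta_T\in\{\pm1\}^K$ and every $R\ge R_0$, every GF started in $\mathcal I_R(\theta_S)$ satisfies*
$$\|W_l(t)\|\to\infty\ \text{ for all } l,\qquad \bar\Theta(t)\to\bar\Theta[\theta_T].$$
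*In particular, the population error is zero for all large $t$ and in the limit.*

The logistic case also covers perfectly pretrained classifiers. For any source teacher $u$ and small $\epsilon>0$, the weights $\Theta[\epsilon u]$ lie within $1/R$ of $\Theta[0]$ and compute a positive multiple of the source.

The proof, in Appendix C, has two phases. First the teacher layer moves from the source to the target while the other layers barely change. Then all layers diverge, and their initial values become negligible. The representation survives this second phase because, by Theorem 4.2, the gradients on the target sample keep rebuilding it.

### 5.1 How many examples are necessary?

**Theorem 5.2.** *For all large $d$ there is a distribution over balanced representations with the following properties.*

1. *Any learner that sees only $n$ target examples has expected error at least $\frac12-n2^{-d}$.*
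2. *With probability $1-o(1)$ over $\psi$, the following holds for every target teacher, fully connected ReLU architecture, initialization, and training set of size $n\le d/(2\log_2(d+1))$. If GF reaches $\mathcal L<\ell(0)$, its limit direction has error at least $\frac12-2^{-d/5}$.*

Thus pretraining can reduce the sample complexity from order $2^d$ to order $d$, even at infinite time, and in general no further than $d/\log d$. The proof is in Appendix D.

Part 2 reverses the picture for linear regression in [1]. There, the source survives only on the orthogonal complement of the training inputs. Here that component is always erased, and what survives is the nonlinear computation performed on their span.

## 6 Discussion

Divergence of the weights does not force a ReLU network to forget pretraining. A sample of size linear in the input dimension can hold an arbitrary balanced representation in place forever, while also teaching a new task. For the same reason, local margin maximization alone cannot explain generalization at arbitrary depth.

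Our results have several limitations. The pretrained weights are constructed, and we give no quantitative bound on their basin of attraction or on $R_0$. The constants grow very quickly with $K$. We treat gradient flow, noiseless labels and uniform Boolean inputs. A factor of $\log d$ separates the upper and lower bounds. The most interesting remaining question is whether networks obtained by ordinary pretraining are stabilized by their kinks in a similar way.

## References

[1] G. Shachaf, A. Brutzkus, A. Globerson. A theoretical analysis of fine-tuning with linear teachers. NeurIPS, 2021.

[2] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[3] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.

[4] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

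[5] A. Kumar, A. Raghunathan, R. Jones, T. Ma, P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. ICLR, 2022.

[6] S. Lippl, J. Lindsey. Inductive biases of multi-task learning and finetuning: multiple regimes of feature reuse. NeurIPS, 2024.

[7] N. Anguita et al. A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062, 2026.

[8] A. Declèves, E. Boursier, N. Flammarion. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756, 2026.

[9] E. Boursier, N. Flammarion. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.

[10] I. Evron et al. Continual learning in linear classification on separable data. ICML, 2023.

[11] L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.

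[12] G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022.

[13] I. Safran, G. Vardi, J. D. Lee. On the effective number of linear regions in shallow univariate ReLU networks. NeurIPS, 2022.

[14] S. Frei, G. Vardi, P. L. Bartlett, N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. COLT, 2023.

[15] V. Shende, A. Prasad, I. Markov, J. Hayes. Synthesis of reversible logic circuits. IEEE Transactions on Computer-Aided Design, 2003.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics, 2020.

[18] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## A Construction of the network

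Fix a power of two $r\ge\max\{16,\log_2(2K)\}$, and let $d\ge2r^4$. Hidden layer $l$ consists of $g_l$ cells, each reading $m_l\in\{r,2\}$ bits.

**Wires.** Each cell emits *wires*, which are $\pm1$ functions of its state. Every wire is read by exactly one cell of the next layer, and no cell reads two wires of the same cell.

Let $T(S)=(\prod_iS_i)\,S$. This is an involution of $\{\pm1\}^r$, and changing one bit of $S$ changes $r-1$ bits of $T(S)$. A *flip* multiplies one coordinate by a $\pm1$ function of the other coordinates. A cell with $r$ inputs computes $T(S)$, optionally applies one flip, and emits the first $w\in\{r,r/2\}$ coordinates. The value of $w$ is common to the layer. A cell with two inputs emits their product.

**Layers.** Layer 1 has $d/r$ cells, which read disjoint blocks of $x$. We call cells $2i-1$ and $2i$ of a layer *twins*.

To form each of the layers $2,\dots,l_0$, partition the previous layer into *batches* of $r$ cells, never separating twins. A batch creates $w$ new cells, and the $j$-th of them reads the $j$-th wire of every cell in the batch. If $w=r$, the new cells inherit the indices of the batch. If $w=r/2$, the batches are consecutive intervals and the new cells are numbered consecutively. In both cases twins are created by the same batch. There are three stages.

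1. The *circuit stage* has $w=r$. Its batches and flips are chosen below.
2. The *halving stage* has $w=r/2$ and adds no flips. It continues until $r^3$ cells remain.
3. Layer $l_0$ has $w=r$ and adds no flips. Its batches are the cyclic intervals of length $r$ starting at $3,r+3,2r+3,\dots$.

Each cell $G$ of layer $l_0$ emits $o_G=T(S_G)$. These $r^4$ wires are multiplied by a binary tree of two-input cells, whose first layer pairs corresponding wires of twins. The network outputs the wire of the last cell.

Let $c(x)\in[K]$ be encoded by the $\log_2K$ wires $o_{1,2},o_{1,3},\dots$. In $\Theta[u]$ we replace the wire $o_{1,1}$ by $o_{1,1}u_{c(x)}$. The cell that reads it is the *teacher cell*, and $l_0+1$ is the teacher layer. For $u\in\{\pm1\}^K$ the replacement is a flip, and by induction the cell states in each layer are independent and uniform.

**Weights.** Put $g_0=1$ and $\kappa_l=(m_l-2)/g_{l-1}$. The first layer is given by (2). For $2\le l<L$, the weight from neuron $(G,s')$ to neuron $(j,s)$ is
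$$\begin{cases}\tfrac12\big(s_iA(s')-\kappa_l\big)&\text{if the $i$-th input of $j$ is the wire $A$ of $G$},\\[2pt] -\tfrac12\kappa_l&\text{if $j$ does not read $G$}.\end{cases} \tag{3}$$
This implements (2). The output weights are $s'_1s'_2$. We will also use
$$Z_l=m_l+g_{l-1}\kappa_l^2,\qquad \rho_l=\frac{1+\kappa_l}{Z_l},\qquad \omega_l=\frac{g_{l-1}\kappa_l^2}{Z_l}. \tag{4}$$
For $l\le l_0$ we have $1/r\le\rho_l\le1/(r-2)$. For $2\le l\le l_0$ we have $\kappa_l\le1$ and $\omega_l\le r/g_{l-1}\le r^{-2}$. In the tree, $\kappa_l=\omega_l=0$ and $\rho_l=1/2$. Set $\omega_L=0$.

### A.1 Proof of Lemma 4.1

On real inputs $A,B$, a tree cell emits
$$\tfrac12(|A+B|-|A-B|)=\operatorname{sign}(AB)\min\{|A|,|B|\}.$$
Hence $f(x;\Theta[u])=u_{c(x)}\prod_{G,i}o_{G,i}$.

Identify $\{\pm1\}$ with $\mathbb F_2$, so that $T$ is a symmetric matrix with $T^2=I$. In the circuit stage, arrange the wires of a batch in an $r\times r$ matrix $O$, with one row per cell. A layer without flips maps $O$ to $O^\top T$. Two such layers give $TOT$, and four give $O$.

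Four layers can therefore apply one chosen flip to each row. Flips include the transpositions of adjacent vertices of $\{\pm1\}^r$, so they generate all its permutations. Thus a fixed number of layers can apply arbitrary bijections to the rows. Call this a *row step*. One layer followed by the row step $T$ transposes every batch.

To apply a three-bit gate, choose a batch containing the three bits. Move them to distinct columns by a row step, transpose, move them to the first column, and transpose again. They now share a row. Apply the gate by a row step, and undo the moves. Each gate costs the same constant number of layers. An initial row step undoes the map $T$ of layer 1.

The map from the end of the circuit stage to $(o_G)_G$ is linear and surjective. So $\prod o_{G,i}$ and the bits of $c$ are independent linear forms. An invertible linear map, costing $O(d^2)$ gates, makes them equal to the first outputs of a circuit for $\psi$. This gives $\psi=(\prod o_{G,i})\,e_c$, with the stated width and depth. ∎

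## B Proof of Theorem 4.2

Fix $\theta\in\{\pm1\}^K$ and write $\Theta^*=\Theta[\theta]=(W_l)_l$. All its margins $q_i$ equal 1. For functions on the cube, $\mathbb E$ and $\|\cdot\|$ denote the uniform expectation and the $L^2$ norm, and $\hat{\mathbb E}$ is the sample average.

### B.1 Properties of the sample

Let $H_l$ be the span of the coordinates of $h^l$. It consists of the *additive* functions $\sum_GF_G(S_G)$ of the states in layer $l$. For $l=0$, regard each input bit as a cell.

For $l\le l_0$ and a set $I$ of at most $r^3$ cells of layer $l$, consider the span of the products $F((S_G)_{G\in I})\cdot v$, with $F$ arbitrary and $v\in H_l$. Call a function *simple* if it lies in one of these spaces. The definition does not involve $\theta$. Every function of the states of layer $l_0$ is simple.

**Lemma B.1.** *For small $\eta>0$ and $n\ge C_\eta(d+\log(1/\delta))$, with probability at least $1-\delta$, every simple $v$ satisfies*
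$$|\hat{\mathbb E}v-\mathbb Ev|\le C\eta\|v\|,\qquad \|v\|/C\le\hat{\mathbb E}|v|\le C\|v\|. \tag{5}$$
*Here $C$ does not depend on $\eta$.*

*Proof.* Each space has dimension at most $Cd$, and there are at most $Ld^C\le e^{Cd}$ spaces. Given the states in $I$, the function $v$ is a constant plus a sum of independent centered terms. Each term is a function of a uniform variable on at most $2^r$ points, so it is bounded by $C$ times its standard deviation. By Hoeffding's lemma, $v$ has subgaussian norm at most $C\|v\|$. This also gives $\mathbb E|v|\ge\|v\|/C$.

For a fixed unit $v$, both $\hat{\mathbb E}v$ and $\hat{\mathbb E}|v|$ are within $\eta$ of their means, except with probability $4e^{-\eta^2n/C}$. Take a union bound over $\eta$-nets of the unit spheres, each of size at most $(3/\eta)^{Cd}$. Since $\hat{\mathbb E}|\cdot|$ is a seminorm, the usual approximation argument [16, Chapter 4] extends the bounds from the nets to the spheres. ∎

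Assume this event. The four states of the last cell have empirical frequencies $\frac14+O(\eta)$. From now on, $\hat{\mathbb E}$ is reweighted to give each of them mass exactly $\frac14$. The weights change by factors $1+O(\eta)$, so (5) still holds. Write $\mathsf Dv=\hat{\mathbb E}v-\mathbb Ev$.

### B.2 Leaving a kink costs margin

Fix a direction $V=(V_l)_l$. Dots denote one-sided derivatives at $\Theta^*$ in this direction. For a cell $j$ of layer $l$, define the following functions of $x$.

- $v_{j,s}\in H_{l-1}$ is coordinate $(j,s)$ of $V_lh^{l-1}$.
- $v_j^0$ is $v_{j,s}$ at $s=S_j(x)$, and $v_j^i$ is $v_{j,s}$ at the $i$-th neighbor of $S_j(x)$.
- $a_j$ and $k_{j,i}$ are the values of $\dot z_{j,s}$ at these same active and kink neurons.

Put $|k_j|=\sum_i|k_{j,i}|$, $P_l=\hat{\mathbb E}\operatorname{avg}_j|k_j|$ and $P=\sum_{l<L}P_l$.

The derivative $\dot h$ equals $a_j$ at the active neuron, $\sigma(k_{j,i})$ at the kinks, and zero elsewhere. If $j$ reads cells $G_1,\dots,G_m$, then (3) gives
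$$\dot z_{j,s}=v_{j,s}+\tfrac12\sum_is_iS_{j,i}\,a_{G_i}-\tfrac{\kappa_l}2\sum_Ga_G+\mathrm{err}, \tag{6}$$
where $|\mathrm{err}|\le C(\sum_i|k_{G_i}|+\operatorname{avg}_G|k_G|)$. With $t_j=\frac12\sum_ia_{G_i}-\frac{\kappa_l}2\sum_Ga_G$, this yields
$$a_j=v_j^0+t_j+\mathrm{err},\qquad k_{j,i}=v_j^i+t_j-a_{G_i}+\mathrm{err}. \tag{7}$$
In layer 1 we simply have $a_j=v_j^0$ and $k_{j,i}=v_j^i$.

**Lemma B.2.** *Let $B_l=\operatorname{avg}_j(v_j^0-\rho_l\sum_{i\ge1}v_j^i)$ for $l<L$, and $B_L=yV_Lh^{L-1}$. Then*
$$\mathbb EB_l=\frac{\langle V_l,W_l\rangle}{\|W_l\|^2},\qquad \hat{\mathbb E}[y\dot f]\le\sum_{l\le L}\hat{\mathbb E}B_l-\frac Pr.$$

*Proof.* Let $b^l(x)$ equal $1/g_l$ at active neurons, $-\rho_l/g_l$ at kinks, and zero elsewhere. Let $b^L=y$. Then $B_l=\langle b^l,V_lh^{l-1}\rangle$. By (4),
$$g_l\sum_sb^l_{j,s}=1-m_l\rho_l=-\frac{2\kappa_l}{Z_l},\qquad g_l\sum_ss_ib^l_{j,s}=\big(1-(m_l-2)\rho_l\big)S_{j,i}=\frac{2S_{j,i}}{Z_l}.$$

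The entry $b^l_{j,s}$ depends only on the coordinatewise product of $s$ and $S_j$. So these identities also show that $\mathbb Eb^l_{j,s}$ and $\mathbb E[b^l_{j,s}\mid S_{j,i}]$ are a common multiple of $-\kappa_l$ and $s_iS_{j,i}-\kappa_l$, respectively. By independence and (3), the matrix $\mathbb E[b^l(h^{l-1})^\top]$ is a multiple of $W_l$. The same holds in the first and last layers. Taking $V_l=W_l$ gives $B_l=1$, which identifies the multiple and proves the first claim.

The two identities and $g_{l+1}m_{l+1}=g_lw$, where $w$ is the number of wires per cell of layer $l$, give
$$g_l\,(W_{l+1}^\top b^{l+1})_{G,s'}=(1-\omega_{l+1})\,\alpha+\omega_{l+1},\qquad \alpha=\operatorname*{avg}_{\text{wires }A\text{ of }G}A(S_G)A(s').$$
For $l+1=L$ this is immediate. At the active neuron the value is 1. At a kink of an $r$-input cell, at least $w-2$ wires change sign, so $\alpha\le-\frac12$ and the value is at most $-\frac14$. At a kink of a tree cell the value is $-1$.

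In both cases the value $\beta$ at a kink satisfies $\beta\sigma(k)\le-\rho_lk-|k|/r$ for all real $k$. Therefore
$$\langle b^{l+1},\dot z^{l+1}\rangle=B_{l+1}+\langle W_{l+1}^\top b^{l+1},\dot h^l\rangle\le B_{l+1}+\langle b^l,\dot z^l\rangle-\tfrac1r\operatorname{avg}_G|k_G|.$$
Sum over $l$, using $\langle b^1,\dot z^1\rangle=B_1$ and $\langle b^L,\dot z^L\rangle=y\dot f$. ∎

### B.3 Two rigidity lemmas

Both lemmas use the following fact. On a finite-dimensional space, a seminorm is bounded by a multiple of any seminorm whose kernel is contained in its own. We apply it to finitely many spaces that depend only on $r$.

**Lemma B.3 (One neuron).** *For a neuron $(j,s)$ of layer $l$ and any $v\in H_{l-1}$,*
$$\min_{\varphi\in\mathbb R}\|v-\varphi z_{j,s}\|\le C\,\big\|v\,\mathbb 1\{\operatorname{dist}(s,S_j)=1\}\big\|.$$

*Proof.* Split $v$ into a local part, depending on the cells read by $j$, and a centered far part, depending on the other cells. By independence the two contribute orthogonally to the right side, which therefore controls the far part.

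It remains to identify the local functions $v=\sum_iF_i(S_{G_i})$ that vanish when $\operatorname{dist}(s,S_j)=1$. The event that $S_j$ is a given neighbor of $s$ is a product set, so every summand is constant on it. Ranging over the neighbors, we see that $F_i$ depends only on $S_{j,i}$. Thus $v=\varphi+\sum_i\beta_i\mathbb 1\{S_{j,i}\ne s_i\}$. Vanishing forces $\beta_i=-\varphi$, so $v=\varphi z_{j,s}$. ∎

**Lemma B.4 (One batch).** *Let $j,j'$ range over the cells of layer $l$ created by a batch $G_1,\dots,G_r$, and put $\epsilon=\max_{i\ge1,j,j'}\|v_j^i-v_{j'}^i\|$. There are $\zeta\in H_{l-1}$ and functions $F_{G_i}(S_{G_i})$ and $\varphi_j(S_j)$ such that*
$$\|v_j^i-\zeta-F_{G_i}\|\le C\epsilon\quad(i\ge1),\qquad \|v_j^0-\zeta-\varphi_j\|\le C\epsilon.$$

*Proof.* Split each $v_{j,s}$ into a part depending on the batch and a centered far part. Again these contribute orthogonally. For $j\ne j'$, the pair $(S_j,S_{j'})$ is uniform. Hence all far parts are within $C\epsilon$ of one another, and we absorb one of them into $\zeta$. For the local parts it suffices to treat $\epsilon=0$.

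Suppose then that $v^i=v_j^i$ does not depend on $j$. Describe each state $S_{G_i}$ by the $r$ bits obtained after $T$ and the flip. Each new cell reads one bit of each $G_i$, and different cells read different bits.

First, $v^i$ is additive. Take two bits belonging to different cells of the batch. Since $w\ge3$, some new cell $j$ reads neither. As these two bits vary, $v^i$ agrees with a single additive function $v_{j,s}$. So its mixed second difference vanishes.

Next, take a bit of $G_{i'}$ and a cell $j$ that does not read it. Fix $S_{G_{i'}}$, and fix any $s$ with $s_{i'}=S_{j,i'}$. For each $i\ne i'$, the other states can be chosen so that $s$ is the $i$-th neighbor of $S_j$. Hence the difference of $v^i$ in the chosen bit equals that of $v_{j,s}$, which does not depend on $i$.

So the $G_{i'}$-summands of the functions $v^i$, $i\ne i'$, agree up to constants. Let $\zeta$ be the sum over $i'$ of these common summands. Then $v^i=\zeta+F_{G_i}(S_{G_i})$ for some $F_{G_i}$.

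Finally, the additive function $v_{j,s}-\zeta-\sum_i\mathbb 1\{S_{j,i}\ne s_i\}F_{G_i}$ vanishes when $\operatorname{dist}(s,S_j)=1$. By Lemma B.3 it equals $\varphi_j(s)z_{j,s}$ for a number $\varphi_j(s)$. Evaluating at $s=S_j$ gives $v_j^0=\zeta+\varphi_j$. ∎

### B.4 The kinks dominate the sampling error

**Lemma B.5.** $\big|\sum_{l\le L}\mathsf DB_l\big|\le C\eta P$.

*Proof.* For a cell $j$ in a layer $l<l_0$, let $\epsilon_j$ be the sum of $\hat{\mathbb E}|k_G|$ over the cells $G$ within distance 10 of $j$ in the wiring graph, plus $\sum_{|l'-l|\le10}P_{l'}$. For $l\ge l_0$, let $\epsilon_j=P$. The degrees are bounded, adjacent layers have comparable sizes, and only boundedly many cells lie in the layers from $l_0-10$ onward. Hence
$$\sum_l\operatorname{avg}_j\epsilon_j\le CP.$$
In a statement about a cell $j$, write $v\approx v'$ if $\hat{\mathbb E}|v-v'|\le C\epsilon_j$. If $v-v'$ is simple, (5) then gives $\|v-v'\|\le C\epsilon_j$ and $|\mathsf D(v-v')|\le C\eta\epsilon_j$.

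*Step 1: single layers.* Let $2\le l\le l_0$. Cells created by one batch have the same $t_j$, so (7) gives $v_j^i\approx v_{j'}^i$. These differences are simple, and Lemma B.4 yields
$$v_j^0-v_j^i\approx\varphi_j-F_{G_i}. \tag{8}$$
Subtracting the two equations in (7) now gives
$$a_j-\varphi_j\approx a_{G_i}-F_{G_i}. \tag{9}$$
In layer 1 we have $v_j^i\approx0$, and Lemma B.3 gives functions $\varphi_j(S_j)$ with $a_j=v_j^0\approx\varphi_j$.

*Step 2: twins.* Let $G,G'$ be twins in a layer $l<l_0$. They read a common cell, or $l=1$, so $a_G-\varphi_G\approx a_{G'}-\varphi_{G'}$. They are also read by a common cell, so $a_G-F_G\approx a_{G'}-F_{G'}$.

Thus $\chi_G=\varphi_G-F_G$ satisfies $\chi_G\approx\chi_{G'}$. These two functions are independent, so $\operatorname{Var}\chi_G\le\|\chi_G-\chi_{G'}\|^2\le C\epsilon_G^2$. It follows that $\chi_G\approx\mathbb E\chi_G$ and $|\mathsf D\chi_G|\le C\eta\epsilon_G$.

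*Step 3: the tree.* Consider the functions $a_G-\varphi_G$ in layer $l_0-1$. By Steps 1 and 2, two of them agree, up to $\approx$ and an additive constant, if their cells are created by the same batch or belong to the same batch. Because the batches forming layer $l_0$ are shifted, these relations connect all $r^3$ cells. By (9), there is a single function $A$ such that every cell $j$ of layer $l_0$ satisfies $a_j\approx A+F_j$, where $F_j$ is defined as $\varphi_j$ plus a suitable constant.

Now induct up the tree. If $a_G\approx A+F_G$ throughout layer $l-1$, then (6) gives
$$\dot z_{j,s}\approx\tilde v_{j,s}+Az_{j,s},\qquad \tilde v_{j,s}=v_{j,s}+\tfrac12\sum_is_iS_{j,i}F_{G_i}\in H_{l-1}.$$
At a kink, $z_{j,s}=0$ and $\dot z_{j,s}$ is one of the $k_{j,i}$. Lemma B.3 therefore gives $\tilde v_{j,s}\approx\varphi_j(s)z_{j,s}$. This implies (8) and $a_j\approx A+\varphi_j$. Set $F_j=\varphi_j$. The tree has bounded depth, so the constants stay bounded. In all layers $l\ge l_0$, the function $\chi_j=\varphi_j-F_j$ is constant.

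*Step 4: summation.* With $Y_l=\operatorname{avg}_{j,\,i\ge1}v_j^i$,
$$B_l=\operatorname{avg}_{j,\,i\ge1}(v_j^0-v_j^i)+(1-m_l\rho_l)Y_l.$$
The last coefficient is bounded, and it vanishes in the tree. We claim that $|\mathsf DY_l|\le C\eta\operatorname{avg}_j\epsilon_j$ for $l\le l_0$.

For $l=1$ this follows from Step 1. For $l\ge2$, the identity $g_{l-1}\kappa_l=r-2$ gives $\operatorname{avg}_{j,i}(t_j-a_{G_i})=0$. So (7) yields $\hat{\mathbb E}|Y_l|\le C\operatorname{avg}_j\epsilon_j$. By Lemma B.4, $Y_l$ is an element $Y_l'$ of $H_{l-1}$ plus an average of simple functions with norms at most $C\epsilon_j$. By (5), $\|Y_l'\|\le C\operatorname{avg}_j\epsilon_j$, and the claim follows.

Finally, average (8) over each layer and sum over layers. All cells of a layer emit equally many wires, so the terms regroup as
$$\sum_{l\le L}\mathsf DB_l=\sum_{l\le L-2}\operatorname{avg}_G\mathsf D\chi_G+\mathsf D(\varphi_{\rm last}+B_L)+O(\eta P).$$
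The first sum is $O(\eta P)$ by Steps 2 and 3. The second term is zero, because its argument depends only on the state of the last cell. ∎

### B.5 Perturbations that preserve the kinks

Assign a number $\xi$ to every neuron, including the output, and put $\xi^0=0$. Let $N_l$ satisfy $N_lh^{l-1}(x)=0$ for all $x$. Define $\Theta'$ by
$$W_l'=\operatorname{diag}(e^{\xi^l})\,(W_l+N_l)\,\operatorname{diag}(e^{-\xi^{l-1}}).$$
This multiplies each pre-activation by its own factor $e^\xi$.

**Lemma B.6.** *For small $(\xi,N)$ we have $\gamma(\Theta')\le\gamma(\Theta^*)$, with equality only if $\bar\Theta'=\bar\Theta^*$.*

*Proof.* Rescaling layers does not affect $\bar\Theta'$. So assume that each $\xi^l$ has mean zero, and in particular $\xi^L=0$. The network function is then unchanged.

The rows of each $W_l$ have equal norms, and so do its columns when $l\ge2$. Also $N_1=0$ and $N_L=0$. In the other layers, independence of the states shows that a row of $N_l$ is constant on each cell, with constants summing to zero. Such a row is orthogonal to every row of $W_l$. Hence there are no first-order terms, and
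$$\|W_l'\|^2/\|W_l\|^2=1+2Q_l+O(\|(\xi,N)\|^3)$$
for quadratic forms $Q_l$. It suffices to show that $\sum_lQ_l$ is positive definite. This is clear when $\xi=0$, so we minimize over $N$.

Let $\mu_G$ be the mean of $\xi$ on cell $G$. In layer $l$, let $M_l$ be the average of $\mu_G^2$, and let $U_l$ be the average variance of $\xi$ within a cell. Let $E_l$ be the average of $(\mu_j-\mu_G)^2$ over the wires $G\to j$ entering layer $l$. Direct expansion gives $Q_1=M_1+U_1$ and $Q_L\ge0$.

For $2\le l<L$, write $g=g_{l-1}$ and drop the index $l$ from $m,\kappa,Z$. Fix a row $(j,s)$. Let $\tilde W$ and $\nu_G$ be its entries in $2W_l$ and $2N_l$, and let $\Delta=\xi_{j,s}-\xi_{G,s'}$. Then
$$ZQ_l=\operatorname{avg}_{j,s}\sum_G\Big(\operatorname{avg}_{s'}[\tilde W^2\Delta^2]+2\nu_GJ_G+\tfrac12\nu_G^2\Big),\qquad J_G=\operatorname{avg}_{s'}[\tilde W\Delta].$$

Let $A_i$ be the wire from $G_i$ to $j$. Put $\beta_i=\operatorname{avg}_{s'}A_i(s')\xi_{G_i,s'}$ and $\beta_i'=\operatorname{avg}_ss_i\xi_{j,s}$. By (3), the first term contributes
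$$g\kappa^2(M_l+U_l+M_{l-1}+U_{l-1})+m(E_l+U_l+U_{l-1})+4\kappa\operatorname{avg}_j\sum_i\beta_i\beta_i'.$$
Also $J_G=-\kappa(\xi_{j,s}-\mu_G)-\sum_i\mathbb 1\{G=G_i\}s_i\beta_i$. Since $\sum_G\nu_G=0$, the other two terms contribute at least
$$-2\operatorname{avg}_{j,s}\sum_G(J_G-\operatorname{avg}_{G'}J_{G'})^2=-2g\kappa^2M_{l-1}-2(1-\tfrac1g)\operatorname{avg}_j\sum_i\beta_i^2.$$

If each cell of layer $l-1$ emits $w$ wires, Bessel's inequality gives
$$\operatorname{avg}_j\sum_i\beta_i^2\le\frac mwU_{l-1},\qquad \operatorname{avg}_j\sum_i\beta_i'^2\le U_l.$$
Using $2|\beta_i\beta_i'|\le\beta_i^2+\beta_i'^2$ and $r\ge16$, we obtain
$$Q_l\ge\begin{cases}(1-\omega_l)E_l+\omega_l(M_l-M_{l-1})+\frac12U_l,&2\le l\le l_0,\\ E_l+U_l,&l=l_0+1,\\ E_l+U_l-(1-2/g_{l-1})U_{l-1},&l_0+1<l<L.\end{cases}$$

In the sum, every $U_l$ has a positive coefficient. Let $E=\sum_lE_l$. Summing by parts, the remaining terms are at least
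$$(1-r^{-2})E-\sum_{l\ge2}(\omega_{l+1}-\omega_l)_+M_l.$$
Only halving layers contribute to the last sum. For each $i\ge0$ there is at most one such layer with $g_l=2^ir^3$. It has $\omega_{l+1}\le2^{-i}r^{-2}$, and $i+1+4\log_2r$ hidden layers lie above it.

The triangle inequality gives $|\sqrt{M_l}-\sqrt{M_{l-1}}|\le\sqrt{E_l}$, and $M_{L-1}=0$. By Cauchy–Schwarz, this halving layer has $M_l\le(i+1+4\log_2r)E$. The last sum is therefore at most $r^{-2}(4+8\log_2r)E\le E/2$.

Thus $\sum_lQ_l$ is positive unless $E$ and all $U_l$ vanish. In that case $\xi=0$. ∎

### B.6 Completing the proof

Choose $\eta$ so that $C\eta\le1/(2r)$ in Lemma B.5. By Lemmas B.2 and B.5, the derivative of $\log\gamma$ at $\Theta^*$ in direction $V$ satisfies
$$\Phi(V):=\min_i\dot q_i-\sum_l\frac{\langle V_l,W_l\rangle}{\|W_l\|^2}\ \le\ \hat{\mathbb E}[y\dot f]-\sum_l\mathbb EB_l\ \le\ -\frac P{2r}.$$

Let $\mathcal T$ be the image of the differential of $(\xi,N)\mapsto\Theta'$ at zero. We claim that $\Phi(V)=0$ implies $V\in\mathcal T$.

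If $\Phi(V)=0$, then all $k_{j,i}$ vanish on the sample and all $\dot q_i$ are equal. Subtracting an element of $\mathcal T$ changes each $\dot z$ by a constant multiple of $z$, so it preserves both properties. Suppose that we have arranged $V_1=\dots=V_{l-1}=0$, with $l<L$. Then $v_j^i=k_{j,i}$ vanishes on the sample, and hence everywhere by (5). By Lemma B.3, each $v_{j,s}$ is a multiple of $z_{j,s}$. Subtracting suitable $\xi^l$ and $N_l$ components makes $V_l=0$. At the end only $V_L$ remains. Equality of the $\dot q_i$ on the four states of the last cell makes $V_L$ a multiple of $W_L$, which proves the claim.

By compactness, $\Phi(V)\le-c_0\|V\|$ on $\mathcal T^\perp$ for some $c_0>0$. By the inverse function theorem, every point near $\Theta^*$ can be written as $\Theta'+V$, with $(\xi,N)$ small and $V\in\mathcal T^\perp$ small.

The pre-activations at $\Theta'$ have the same signs and zeros as at $\Theta^*$. Induction over layers therefore gives $q_i(\Theta'+V)=e^{\xi^L}+\dot q_i+o(\|V\|)$ as $(\xi,N,V)\to0$. Hence, near $\Theta^*$,
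$$\log\gamma(\Theta'+V)\le\log\gamma(\Theta')-\tfrac{c_0}2\|V\|.$$
Lemma B.6 completes the proof. ∎

## C Proofs for the dynamics

### C.1 Proof of Lemma 4.3

We use the chain rule for locally Lipschitz semialgebraic functions [17]. Along an absolutely continuous path, at almost every time, the derivative of such a function equals the inner product of the velocity with any Clarke subgradient. In particular $\dot{\mathcal L}=-\|\dot\Theta\|^2$ under GF.

*Monotonicity.* We follow [4]. Suppose $\mathcal L<\ell(0)$, and put
$$\tilde q=\ell^{-1}(\mathcal L),\qquad \Pi=\prod_l\|W_l\|,\qquad \nu=\sum_i|\ell'(q_i)|\,q_i.$$
Then $\min_iq_i-\log(2n)\le\tilde q\le\min_iq_i$. Homogeneity in each layer gives $\langle W_l,\dot W_l\rangle=\nu$. Both losses are log-concave, so $q|\ell'(q)|/\ell(q)$ increases on $q\ge0$. This gives $\nu\ge\tilde q|\ell'(\tilde q)|$. Hence
$$\frac d{dt}\log\tilde q\ \ge\ \frac{\|\dot\Theta\|^2}\nu\ \ge\ \sum_l\frac\nu{\|W_l\|^2}=\frac d{dt}\log\Pi.$$
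So $\tilde q/\Pi$ is a nondecreasing lower bound on $\gamma$.

*Finitely many KKT margins.* The KKT points form a semialgebraic set. It has finitely many components, each connected by semialgebraic paths [18]. Along such a path, at almost every time,
$$\frac d{dt}\tfrac12\|\Theta\|^2=\sum_i\lambda_i\dot q_i=0,$$
because $\lambda_i>0$ only when $q_i$ is at its minimum value 1. At a KKT point all layers have equal norms and $\min_iq_i=1$, so $\|\Theta\|$ determines $\gamma$. Thus KKT points have finitely many normalized margins.

*Convergence.* Let $\gamma^*=\gamma(\Theta^*)$. Take a closed ball of normalized weights around $\bar\Theta^*$ on which it is the unique maximizer. Choose $0<\gamma_0<\gamma^*$ larger than the margin on the boundary of the ball, and larger than every KKT margin below $\gamma^*$.

The hypotheses ensure that $\mathcal L<\ell(0)$ and $\tilde q/\Pi>\gamma_0$ at time zero. So $\bar\Theta(t)$ never leaves the ball. The differences $\|W_l\|^2-\|W_{l'}\|^2$ are constant. By Theorem 3.2, every layer therefore diverges, and $\bar\Theta(t)$ converges to a normalized KKT point in the ball. Its margin exceeds $\gamma_0$, so it equals $\gamma^*$, and the limit is $\bar\Theta^*$. ∎

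### C.2 Proof of Theorem 5.1

Assume the event of Lemma B.1, and fix the sample and $\theta_T$. There are finitely many choices of both, so it suffices to treat each as $R\to\infty$. All $o(1)$ terms refer to this limit.

Choose $\epsilon>0$ such that $\|\theta_S\|_\infty<1-\epsilon$ and $\bar\Theta[(1-\epsilon)\theta_T]$ lies in the interior of the neighborhood of $\bar\Theta[\theta_T]$ given by Theorem 4.2 and Lemma 4.3. We show that GF reaches this neighborhood.

*Rescaling.* Let $W$ be the teacher layer, and divide the other layers by $R$. In this proof $q_i$ denotes the margins of the rescaled network, so the true margins are $\Lambda q_i$ with $\Lambda=R^{L-1}$. Change time by $d\tau=\Lambda\sum_i|\ell'(\Lambda q_i)|\,dt$. Then
$$\frac{dW}{d\tau}\in\sum_i\pi_i\,\partial_Wq_i,\qquad \pi_i=\frac{|\ell'(\Lambda q_i)|}{\sum_j|\ell'(\Lambda q_j)|},$$
where $\partial_W$ is the $W$-component of the Clarke subdifferential. While the rescaled weights are bounded, the other layers move at speed $O(R^{-2})$, and finite $\tau$ corresponds to finite $t$.

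We claim that
$$\sum_i\pi_iq_i\le\min_iq_i+o(1). \tag{10}$$
For the exponential loss this follows from $\pi_i\le e^{-\Lambda(q_i-\min_jq_j)}$. For the logistic loss, the initial rescaled margins are $O(1/R)$. The loss decreases and $\ell(z)\ge-z$, so $\min_iq_i\ge-o(1)$ at all times. Now use $\pi_i\le2e^{-\Lambda(q_i-\max\{0,\min_jq_j\})}$.

*The first phase is linear.* The teacher cell reads $A=o_{2,1}$ and $o_{1,1}u_c$. Index its neurons by $(s_1,s_2)$ in this order. Let $\Gamma(x)$ be the matrix whose row at neuron $(s_1,s_2)$ of the teacher cell is
$$s_2\,\mathbb 1\{A=s_1\}\,o_{1,1}\,\theta_{T,c}\,(h^{l_0})^\top,$$
and whose other rows are zero. Write $\Gamma_i=\Gamma(x_i)$.

Consider $\Theta[u]$ with $\|u\|_\infty\le1-\epsilon$, and let $W[u]$ be its teacher layer. The cells on the path from the teacher cell to the output have pre-activations $(\pm1\pm u_c)/2$, which are bounded away from zero. With these signs fixed, each such cell emits plus or minus its input from the path, whatever its other input is.

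Thus the gradient of $q_i$ in $W$ is $\Gamma_i$, for every activation pattern of the other tree cells. By continuity, while $W$ stays within a fixed small distance of such a $W[u]$, every element of $\partial_Wq_i$ is $\Gamma_i+o(1)$. By homogeneity, $q_i=\langle\Gamma_i,W\rangle+o(1)$.

*A reference path.* Let $W^*(\tau)=W[u(\tau)]$, where
$$u_c(\tau)=\theta_{T,c}\max\{\theta_{T,c}\theta_{S,c},\ \lambda(\tau)\}.$$
Here $\lambda$ starts at $\min_c\theta_{T,c}\theta_{S,c}$ and grows at rate $2^{-r}K/|J|$, with $J=\{c:\theta_{T,c}u_c=\lambda\}$. The path starts at $u=\theta_S$ and reaches $u=(1-\epsilon)\theta_T$ by time $2^{r+1}$.

Independence of the states and of the wires gives, for almost every $\tau$,
$$\frac{dW^*}{d\tau}=\mathbb E[\Gamma(x)\mid c(x)\in J].$$
Indeed, both sides equal $\frac12s_2o_{1,1}\theta_{T,c}\,2^{-r}K/|J|$ on the weights into the teacher cell from the neurons of cell 1 with $c\in J$. Both vanish elsewhere.

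By (5), every joint state of layer $l_0$ occurs in the sample. Hence $dW^*/d\tau=\sum_i\pi_i^*\Gamma_i$ for a probability vector $\pi^*$ supported on examples with $c(x_i)\in J$. These examples minimize $\langle\Gamma_i,W^*\rangle=\theta_{T,c(x_i)}u_{c(x_i)}$. Consequently
$$\frac d{d\tau}\tfrac12\|W-W^*\|^2=\sum_i(\pi_i-\pi_i^*)\langle\Gamma_i,W\rangle+\sum_i(\pi_i^*-\pi_i)\langle\Gamma_i,W^*\rangle+o(1)\le o(1),$$
since the first sum is at most $o(1)$ by (10) and the second is nonpositive.

So $W$ stays within $o(1)$ of $W^*$, and it never leaves the region where these estimates hold. At the end of the path, the normalized weights are $\bar\Theta[(1-\epsilon)\theta_T]+o(1)$, and the product of the true layer norms is of order $R^{L-1}$. Lemma 4.3 now applies. The limit computes a positive multiple of $y$ on the finite cube, so the error is zero for all large $t$. ∎

## D Proof of Theorem 5.2

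Let $\psi(x)=x_d\,F(x_1,\dots,x_{d-1})\,e_{c(x)}$, where $F$ is a uniformly random Boolean function and $c(x)$ is encoded by the first $\log_2K$ bits. This representation is balanced.

For part 1, a sample reveals at most $n$ of the $2^{d-1}$ values of $F$. On all other inputs the label is an unbiased sign given the sample. The expected error is therefore at least $\frac12(1-n2^{1-d})$.

For part 2, Theorem 3.2 shows that the limit is the direction of a KKT point. The rows of its first layer are then linear combinations of the vectors $(x_i,1)$. So the limit classifier depends on $x$ only through $(\langle x,x_i\rangle)_{i\le n}$, which takes at most $(d+1)^n\le2^{d/2}$ values. Replacing zero outputs by $+1$ can only lower the error. Over all training sets, architectures and initializations, this leaves at most $2^{d^2+2^{d/2}}$ classifiers.

For a fixed classifier and teacher, the error is an average of $2^{d-1}$ independent variables in $[0,1]$, each with mean $\frac12$. By Hoeffding's inequality, it falls below $\frac12-2^{-d/5}$ with probability at most $\exp(-2^{3d/5})$. A union bound over the classifiers and the $2^K$ teachers completes the proof. ∎
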